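# The Price of Accuracy in Fully Dynamic Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy maintained on a changing similarity graph should have low Dasgupta cost, and few of its clusters should change at each update. We ask how these two goals trade off as the cost approaches the optimum. For graphs with at most $N$ vertices and edge weights at least one, we give a deterministic algorithm that maintains a $(1+\varepsilon)$-approximate hierarchy under insertions and deletions. An update of total edge weight $\omega$ changes at most $2^{O(1/\varepsilon)}\omega\log^3N$ clusters in the worst case. The exponential dependence on $1/\varepsilon$ is necessary. On unweighted forests of maximum degree four, every $(1+\varepsilon)$-approximate algorithm changes $\Omega(\min\{N,2^{\Omega(1/\varepsilon)}\})$ clusters per update, even with amortization, randomization, and knowledge of the future. For unweighted updates of bounded degree, polylogarithmic recourse is therefore possible exactly when $\varepsilon=\Omega(1/\log\log N)$. The worst-case algorithm has unrestricted running time. A polynomial-time variant follows any static algorithm within a factor $1+\varepsilon$ and has the same recourse bound in the amortized sense.

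## 1 Introduction

Dasgupta (2016) scores a hierarchy by charging every edge for the size of the cluster in which its endpoints are separated. When the graph changes, a second quantity matters. Anything attached to a cluster, such as a label or an index, must be revised if that cluster disappears. The number of changed clusters is the *recourse* of the update.

Recourse is well studied for flat solutions, including $k$-clustering (Bhattacharya et al., 2024). A common method recomputes the solution occasionally (Gupta & Peng, 2013) and moves gradually to the new one. For matchings, this gives worst-case recourse at a loss of $1+\varepsilon$ (Solomon & Solomon, 2021). For set cover, passing through the union of two solutions can lose a factor of two (Solomon & Uzrad, 2025). In weighted matching, separating the weight scales originally cost a factor exponential in $1/\varepsilon$. Bernstein et al. (2024) made this factor polynomial by letting the scales overlap.

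Less is known for hierarchies. Exact linkage dendrograms can change in linearly many places after one update (Tseng et al., 2022). DynHAC (Yu et al., 2025) maintains approximate linkage merges, which is a different guarantee from low Dasgupta cost. The closest work is *Fully Dynamic Hierarchical Clustering* (Anonymous, 2027), whose model and *stable set recourse* we adopt. It maintains a $1/5$-balanced hierarchy whose approximation guarantee approaches $15/2$ with an exact cut oracle. Its recourse bound is $O(s)$ when an $s$-vertex subtree is rebuilt, and it shows that $s=N$ can occur at every insertion. It also proves an $\Omega(\log N)$ lower bound for balanced outputs with a constant ratio.

That paper treats the approximation ratio and the recourse separately. We ask how much recourse a given accuracy costs.

### 1.1 Our Contributions

Two obstacles suggest that high accuracy should be expensive. Dasgupta cost depends on exact cluster sizes, so a change near the root can alter the best choices at every smaller scale. Moreover, a tree halfway between two optimal hierarchies need not be nearly optimal. We show that the first obstacle is real, but that it extends over only $\Theta(1/\varepsilon)$ dyadic scales. The second can be avoided by preparing both hierarchies at a scale where preparation is cheap, and then rearranging a bounded number of groups at once.

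- **Worst-case upper bound (Theorem 3.6).** A deterministic algorithm maintains ratio $1+\varepsilon$ with recourse $2^{O(1/\varepsilon)}\omega\log^3N$ at every update. It needs no sparsity assumption and works against adaptive adversaries.
- **Matching dependence on accuracy (Theorem 4.2).** Recourse $\Omega(\min\{N,2^{1/(280\varepsilon)}\})$ is necessary. Unlike in weighted matching, the exponential cannot be removed.
- **Polynomial time (Theorem 3.7).** With amortization, the benchmark can be the output of any static algorithm.

These are results about recourse, and we claim no sublinear update time.

## 2 Preliminaries

The graph starts empty and has at most $N\ge2$ active vertices, where $N$ is known. Every edge has weight at least one. An update inserts or deletes a vertex with its incident edges, whose total weight is $\omega$. Our upper bounds also allow single-edge updates.

A hierarchy $H$ is a rooted full binary tree on the vertices. We identify nodes with their leaf sets and write $\mathcal C(H)$ for the family of internal nodes, called clusters. Let $r_H(e)$ be the size of the smallest cluster containing the edge $e$. Let $f_H(t)$ be the weight of the edges with $r_H(e)>t$. Then
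$$\mathrm{cost}(H)=\sum_e w(e)r_H(e)=\int_0^\infty f_H(t)\,dt,$$
and $\mathrm{OPT}$ is the minimum cost. Let $P_t(H)$ be the partition into maximal nodes of size at most $t$, or into singletons if $t<1$. It cuts weight $f_H(t)$. This view by thresholds follows Charikar & Chatziafratis (2017). Since $f_H$ is nonincreasing,
$$\sum_{i=a+1}^{b}2^if_H(2^i)\le2\int_{2^a}^{2^b}f_H.\tag{1}$$

Write $\mathrm{dist}(T,T')=|\mathcal C(T)\triangle\mathcal C(T')|$. The restriction $T|_W$ has as clusters the sets $S\cap W$ of size at least two, for $S\in\mathcal C(T)$. The stable set recourse of update $t$ is $\mathrm{dist}(T_{t-1}|_W,T_t|_W)$, where $W$ consists of the vertices active both before and after it.

Restriction increases neither cost nor distance, and isolated vertices do not affect $\mathrm{OPT}$. For upper bounds, we may therefore work on a fixed set of $N$ vertices, keep the inactive ones isolated, and output the restriction. For the worst-case algorithm, we also split an edge of weight $w$ into $\lfloor w\rfloor$ parallel edges with weights in $[1,2]$. An update then consists of at most $\omega$ *unit updates*, each inserting or deleting one such edge.

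A hierarchy is $\beta$-balanced if every child contains at least a $\beta$ fraction of its parent.

**Lemma 2.1.** *For every hierarchy $H$ and $0<\beta\le1/3$, some $\beta$-balanced $H'$ satisfies $r_{H'}\le r_H/(1-2\beta)$ on all pairs.*

*Proof.* Recursively split intervals of the leaf order of $H$. In an interval of $s\ge2$ leaves, consider positions $\lceil\beta s\rceil$ through $s-\lceil\beta s\rceil+1$. There are at least two of them, and more than $(1-2\beta)s$. Their lowest common ancestor $S$ separates two consecutive ones. Split the interval there. The split is $\beta$-balanced. Any node of $H$ meeting both sides contains these two leaves, and hence contains $S$. □

## 3 Near-Optimal Hierarchies with Worst-Case Recourse

We divide cluster sizes into overlapping windows and keep a nearly optimal hierarchy for each. Every window replaces its hierarchy at its own pace. The output passes from one window to the next at a scale where little weight is cut, as in the shifting method (Baker, 1994).

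Fix an even $k\ge8$. Set $D=2^k$, $J=\lceil(\log_2N)/k\rceil+1$, and $L=Jk$. For $1\le j\le J$, *zone* $j$ consists of the levels $(j-1)k+1,\dots,jk$. Zone $0$ is $\{0\}$. *Window* $j$ is the union of zones $j-1$ and $j$. Put $p_j=D^{j-2}$ and $q_j=D^j$, and define
$$\varphi_j(x)=\min\{x^2/p_j,\;x,\;q_j\},\qquad c_j(H)=\sum_ew(e)\varphi_j(r_H(e)),\qquad \nu_j=\min_H\frac{c_j(H)}{q_j}.$$
A unit update changes $c_j(H)/q_j$ and $\nu_j$ by at most $2$. Furthermore,
$$D^{-2}\nu_j\le\nu_{j+1}\le\nu_j,\qquad\sum_jq_j\nu_j\le6\,\mathrm{OPT}.\tag{2}$$
The first relation holds pointwise for the functions $\varphi_j/q_j$. For the second, split $\sum_j\varphi_j(x)$ into the windows with $q_j<x$, with $p_j<x\le q_j$, and with $x\le p_j$. Each group contributes at most $2x$.

### 3.1 From Window Optima to Global Cost

**Lemma 3.1.** *Let $\eta=c_j(H)-q_j\nu_j$. For every hierarchy $M$ and all $p_j\le x\le y\le q_j$,*
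$$\int_x^yf_H\le\int_x^yf_M+xf_M(x)+yf_H(y)+\eta.$$
*For $j=1$, this also holds with $x=0$.*

*Proof.* Write $\wedge$ for common refinement, and define
$$Q_t=\begin{cases}P_t(H)\wedge P_x(M),&t<x,\\ P_y(H)\wedge P_t(M),&x\le t<y,\\ P_t(H),&t\ge y.\end{cases}$$
These partitions are nested, and the parts of $Q_t$ have size at most $\max\{1,t\}$. Extend them to a hierarchy $H'$. In the three ranges, $f_{H'}(t)$ is at most $f_H(t)+f_M(x)$, $f_H(y)+f_M(t)$, and $f_H(t)$, respectively.

We have $c_j(H')=\int\varphi_j'f_{H'}$, with $\varphi_j'=1$ on $(x,y)$ and $\int_0^x\varphi_j'=x$. Hence
$$-\eta\le c_j(H')-c_j(H)\le xf_M(x)+yf_H(y)+\int_x^y(f_M-f_H).$$
Replacing $\varphi_1(r)$ by $\min\{r,q_1\}$ does not change $c_1$, which gives the last claim. □

**Lemma 3.2.** *Let $H_1,\dots,H_J$ be hierarchies, with $f_j=f_{H_j}$ and $\eta_j=c_j(H_j)-q_j\nu_j$. Let $\alpha_0=0$ and $\alpha_J=q_J$. For $0<j<J$, let $\alpha_j=2^{a_j}$ with $a_j$ in zone $j$. Then*
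$$\sum_j\int_{\alpha_{j-1}}^{\alpha_j}f_j\le\mathrm{OPT}+\sum_{0<j<J}\alpha_jf_j(\alpha_j)+3\sum_j\eta_j+\frac2k\Big(\mathrm{OPT}+\sum_jc_j(H_j)\Big).$$

*Proof.* Denote the left side by $\Phi(\alpha)$. Choose another such sequence $x$ uniformly at random, and let $f_*$ belong to an optimal hierarchy. Apply Lemma 3.1 in every window with $M$ optimal. Since $q_J\ge N$,
$$\Phi(x)\le\mathrm{OPT}+\sum_{0<j<J}x_j\big(f_*(x_j)+f_j(x_j)\big)+\sum_j\eta_j.$$
Next, $\Phi(\alpha)-\Phi(x)=\sum_{0<j<J}\int_{x_j}^{\alpha_j}(f_j-f_{j+1})$. If $x_j\le\alpha_j$, apply Lemma 3.1 in window $j$ with $M=H_{j+1}$. Otherwise apply it in window $j+1$ with $M=H_j$. In both cases the $j$th term is at most
$$\alpha_jf_j(\alpha_j)+x_jf_{j+1}(x_j)+\eta_j+\eta_{j+1}.$$
Add the bounds and take expectations. By (1), $\mathbb E[x_jf_H(x_j)]\le\frac2k\int_{q_{j-1}}^{q_j}f_H$ for every $H$. Finally, $\int_{p_j}^{q_j}f_j\le c_j(H_j)$. □

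### 3.2 Representing Several Hierarchies at Once

Give every edge a level $\ell(e)\in\{1,\dots,L\}$. An *$i$-component* is a connected component of the edges of level at most $i$, as in Holm et al. (2001). Components at different levels count as different objects.

Some components are *marked*, including all those at levels $0$ and $L$. The *children* of a marked component are the maximal marked components strictly below it. Every component also has one of $K$ *types*.

These data define the output. Inside a marked component, the children of each type form the leaves of an AVL tree. A binary tree called the *connector* joins these at most $K$ trees. We choose it to minimize the cost of the edges between them. One further AVL tree joins the $L$-components.

**Lemma 3.3.** *The output can be maintained with the following guarantees.*

1. *Inserting an edge, deleting it, or changing its level changes $O(KL\log N)$ clusters. All but $O(L)$ components remain as they were. The others, called touched, may receive arbitrary marks and types, provided levels $0$ and $L$ stay marked.*
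2. *Changing the mark or type of one component changes $O(K\log N)$ clusters.*

The proof is in Appendix A. Both bounds include choosing new connectors. A new connector can change the cost of very many edges while changing only $O(K)$ clusters.

### 3.3 Updates and Gradual Replacement

A *copy* of window $j$ is a $(1/k)$-balanced hierarchy $H$ that satisfies $c_j(H)\le(1-2/k)^{-2}q_j\nu_j$ when it is created. It exists by Lemma 2.1. Each window has two slots for copies.

**Levels.** On every edge with $r_H(e)>p_j$, the copy places the *demand* $\min\{\lceil\log_2r_H(e)\rceil,\,jk+1\}$. Demands are activated individually, and $\ell(e)$ is the largest active demand on $e$. If all demands of $H$ are active and $i$ lies in window $j$, then every $i$-component lies in a part of $P_{2^i}(H)$.

**Types.** For such $i$, balance implies that each part of $P_{q_j}(H)$ contains at most $kD^2$ parts of $P_{2^i}(H)$. Number them. *Painting* an $i$-component for $H$ records the number of the part containing it. The type of a component consists of its level modulo $2k$ and a number or a blank for each slot of the windows containing that level. Thus $K=2k(kD^2+1)^4$.

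**Marks.** A level $i$ in zone $j$ is *cheap* for a copy $H$ of window $j'\in\{j,j+1\}$ if
$$2^if_H(2^i)\le(20/k)\,c_{j'}(H).$$
By (1), fewer than $k/10$ levels of the zone fail this test. The lower half of the zone therefore contains a level that is cheap for all of the at most four copies.

Each window has a *live copy*, with all demands active and all components of the window painted. Each zone has a *live level*, with all components marked. The live levels of zones $0$ and $J$ are always $0$ and $L$. On the initial edgeless graph, any copies and any lower-half levels will do. The live copy of window $1$ ensures that every edge has a level.

Each zone $0<j<J$ repeats the following job.

- **Z1.** Choose a level in the lower half of the zone that is cheap for all existing copies of windows $j$ and $j+1$. Mark its components. It then becomes live.
- **Z2.** Unmark the components of the previous live level, if it is different.

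The at most two levels involved are *in use*. Each window $j$ repeats the following job.

- **W1.** Create a copy. Wait until zones $j-1$ and $j$, excluding $0$ and $J$, have each completed a job begun after its creation.
- **W2.** Activate its demands.
- **W3.** Paint the components of the window for it. It then becomes live.
- **W4.** Erase the paint of the previous live copy.
- **W5.** Deactivate the demands of that copy and discard it.

Inserted edges and touched components immediately receive the demands, paint, and marks that they should have at the end of the current stages. Thus no stage acquires new work.

Call a component *idle* for index $j$ if none of its vertices meets an edge of level above $(j-2)k$. Its vertex set is a component at every level of window $j$ and above. Painting it for window $j$ or marking it in zone $j$ therefore changes no cluster, and neither does the reverse. Each stage handles all idle components at its start.

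A *step* changes one demand, or the paint or marks of up to $J$ components. In a *round*, every window and zone takes one step. After each unit update, the algorithm runs $C$ rounds, where
$$B=65kD^8,\qquad C=144B(kD+3).$$
The *age* of a copy or level is the number of unit updates since it was created or last chosen.

**Lemma 3.4.** *After these rounds, every existing copy of window $j$ and every level in use in zone $j$ has age at most $\nu_j/(kD)$.*

The proof is in Appendix B. In particular, after the rounds every existing copy satisfies
$$c_j(H)\le(1+O(1/k))\,q_j\nu_j.\tag{3}$$

### 3.4 Approximation and Recourse

Let $H_j$ be the live copies and $a_j$ the live levels. Define $f_j$ and $\alpha_j$ as in Lemma 3.2, and let $b(i)=2^i\,w(\{e:\ell(e)>i\})$.

**Lemma 3.5.** *The output $T$ satisfies*
$$\mathrm{cost}(T)\le\sum_j\int_{\alpha_{j-1}}^{\alpha_j}f_j+\sum_{i\text{ in use}}b(i).$$

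*Proof.* Consider a marked component $X$ with level in $(a_{j-1},a_j]$. It has at most $\alpha_j$ vertices and lies in one part of $P_{q_j}(H_j)$. Its children have levels in $[a_{j-1},a_j)$.

For a child $Y$ of level $i$, let $\pi(Y)$ be the part of $P_{2^i}(H_j)$ containing it. Within $X$, the type of $Y$ determines $\pi(Y)$. For a node $S$ of $H_j$, let $\widehat S\subseteq S$ be the union of the children with $\pi(Y)\subseteq S$. These sets are unions of type classes and form a laminar family. Some connector therefore has all the nonempty ones as nodes. It suffices to analyze this connector, since the chosen one costs no more.

Let $e$ join distinct children $Y,Y'$, and let $i$ be the larger of their levels. Then $\ell(e)>i$. The smallest node $S$ containing $\pi(Y)$ and $\pi(Y')$ is either one of these two sets or the lowest common ancestor of $e$. Since $e$ lies inside $\widehat S$,
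$$r_T(e)\le\max\big\{2^i,\min\{r_{H_j}(e),\alpha_j\}\big\}\le2^i+\big(\min\{r_{H_j}(e),\alpha_j\}-\alpha_{j-1}\big)_+.$$
If $i=0$, then $j=1$ and the term $2^i$ can be dropped. Otherwise $i$ is in use. Every edge joins distinct children of exactly one $X$, so summing proves the claim. □

**Theorem 3.6.** *For every $\varepsilon\in(0,1]$, a deterministic algorithm maintains a hierarchy of cost at most $(1+\varepsilon)\mathrm{OPT}$. Every update of total edge weight $\omega$ has stable set recourse at most $2^{O(1/\varepsilon)}\omega\log^3N$.*

*Proof.* Let $i$ be in use in zone $j$, with age $s\le\nu_j/(kD)$. We bound $b(i)$ by considering which copies have active demands above $i$.

Copies of windows below $j$ have none.

Suppose a copy $H$ of window $j'\in\{j,j+1\}$ has an active demand. Because of the wait in W1, $H$ existed when $i$ was chosen, so $i$ was then cheap for it. By (3), its contribution is at most
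$$2^if_H(2^i)\le\frac{20}k\big(c_{j'}(H)+2sq_{j+1}\big)+2sq_j=O\Big(\frac{q_{j'}\nu_{j'}+q_j\nu_j}{k}\Big).$$

A copy of window $j'\ge j+2$ places demands on weight at most $c_{j'}(H)/p_{j'}$. Since $i$ lies in the lower half of its zone, this contributes at most $2^{-k/2}D^{j+2-j'}c_{j'}(H)$.

Summing and using (2) and (3) gives $\sum_{i\text{ in use}}b(i)=O(\mathrm{OPT}/k)$. All demands of $H_j$ are active, so $\alpha_jf_j(\alpha_j)\le b(a_j)$. Also $\sum_j\eta_j=O(\mathrm{OPT}/k)$ and $\sum_jc_j(H_j)=O(\mathrm{OPT})$. Lemmas 3.2 and 3.5 now give $\mathrm{cost}(T)\le(1+O(1/k))\mathrm{OPT}$. Choose $k=\Theta(1/\varepsilon)$.

A unit update causes one edge operation and at most $2JC$ steps. Each changes $O(KL\log N)$ clusters by Lemma 3.3. The total is $2^{O(k)}\log^3N$. □

Creating a copy requires exact optimization. The following variant, proved in Appendix C, avoids it.

**Theorem 3.7.** *Suppose an arbitrary hierarchy $R_t$ is supplied after each update. With $\mathrm{poly}(N,1/\varepsilon)$ additional time per update, one can deterministically maintain $T_t$ with $\mathrm{cost}(T_t)\le(1+\varepsilon)\mathrm{cost}(R_t)$. The total recourse is $2^{O(1/\varepsilon)}\mathcal W\log^3N$, where $\mathcal W$ is the total inserted weight.*

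## 4 Lower Bounds

We construct two forests that differ in one edge but prefer different local arrangements almost everywhere. Kraft's equality carries the effect of that edge down to the leaves.

Let $h\ge4$ be even and $m=2^h$. Take a path consisting of $m$ *periods* $(c,u_1,u_2,u_3,u_4)$, and attach two pendant leaves to every $c$. This tree $G^+$ has $7m$ vertices. We call $c$ with its two leaves a *star*.

Divide each period into three *blocks*: the star, $\{u_1,u_2\}$, and $\{u_3,u_4\}$. Obtain $G^-$ by deleting the edge after block number $2m$. Since $2m\equiv2\pmod3$, this edge has the form $u_2u_3$. Let $z$ be its endpoint $u_2$, and let $W$ contain all other vertices.

**Lemma 4.1.** *We have $\mathrm{OPT}(G^-)\le\mathrm{OPT}(G^+)=m(7h+20)$. If $T^\pm$ has cost $\mathrm{OPT}(G^\pm)+\Delta^\pm$ on $G^\pm$, then*
$$\mathrm{dist}(T^+|_W,T^-|_W)\ge m-4-10(\Delta^++\Delta^-).$$

*Proof.* **Connected clusters.** Given a hierarchy $T$ of either forest, add the edges in nondecreasing order of $r_T$. Let $S_e$ be the component formed when $e$ is added. It lies in the smallest cluster of $T$ containing $e$, because edges leaving that cluster come later.

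The family $\mathcal S=\{S_e\}$ is a hierarchy with connected clusters on each tree of the forest. Let $d(v)$ count its sets containing $v$. Its cost is $\sum_e|S_e|=\sum_vd(v)$ (compare Høgemo et al., 2021), which is at most $\mathrm{cost}(T)$. If $T$ has excess $\Delta$, at most $\Delta$ sets $S_e$ differ from their enclosing clusters. Since $|\mathcal C(T)|\le|\mathcal S|+1$,
$$|\mathcal S\triangle\mathcal C(T)|\le2\Delta+1.\tag{4}$$
In a star, the parents of the two pendant leaves are distinct sets containing $c$. The depths of the shallower leaf, the deeper leaf, and $c$ therefore satisfy $d_1<d_2\le d_3$.

**Two patterns.** For $G^+$, build a perfect binary tree, in path order, over the $2m$ stars and sets $\{u_1,\dots,u_4\}$. Halve each of the latter twice, and split each star by removing one leaf at a time. All $u$-vertices get depth $d_0=h+3$, and stars get offsets $(-1,0,0)$ from $d_0$. The cost is $m(7h+20)$.

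The trees of $G^-$ have $2m$ and $m$ blocks. On each, build a perfect binary tree over the blocks. Its $u$-vertices get a common depth $d_0$, and its stars get offsets $(0,1,1)$.

**Rigidity.** Fix one tree of either forest and any connected hierarchy on it. Put $\delta_v=d(v)-d_0$. Kraft's equality $\sum_v2^{-d(v)}=1$ shows that its cost equals $\sum_vF(\delta_v)$ up to an additive constant, where $F(\delta)=\delta+\lambda2^{-\delta}$. We use the following convex functions.

| $\delta$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $G^+$, $\lambda=5/4$ | $3$ | $3/2$ | $5/4$ | $13/8$ | $37/16$ |
| $G^-$, $\lambda=7/4$ | $5$ | $5/2$ | $7/4$ | $15/8$ | $39/16$ |

A $u$-vertex minimizes $F$ at offset $0$, with a gap of at least $1/8$. Now consider triples $\delta_1<\delta_2\le\delta_3$. In the first row, the sum is $4$ at $(-1,0,0)$ and at least $35/8$ otherwise. In the second row, it is $11/2$ at $(0,1,1)$ and at least $6$ otherwise. Both patterns are therefore optimal, and each deviating star or $u$-vertex adds at least $1/8$ to the cost.

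**Counting changes.** Let $\mathcal S^\pm$ come from $T^\pm$. Call a period *good* if its star and its vertex $u_1$ follow the respective pattern in both families. There are $g\ge m-8(\Delta^++\Delta^-)$ good periods. In each, $d(c)-d(u_1)$ is $0$ for $\mathcal S^+$ and $1$ for $\mathcal S^-$. Hence
$$\zeta(S)=\sum_{\text{good periods}}\big(\mathbf 1[c\in S]-\mathbf 1[u_1\in S]\big)$$
sums to $0$ over $\mathcal S^+$ and to $g$ over $\mathcal S^-$. A connected set meets the path in an interval, so $|\zeta(S)|\le1$.

Restriction to $W$ preserves $\zeta$ and eliminates one set from each family, namely the parent of $z$. The restricted families thus differ in at least $g-2$ sets. Restriction does not increase the differences in (4), and subtracting them proves the lemma. □

**Theorem 4.2.** *Let $\varepsilon\le1/1920$ and $N\ge112$. There is a fixed sequence of vertex updates on unweighted forests of maximum degree four on which every $(1+\varepsilon)$-approximate algorithm has amortized stable set recourse $\Omega(\min\{N,2^{1/(280\varepsilon)}\})$. This also holds in expectation for offline randomized algorithms with expected ratio $1+\varepsilon$.*

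*Proof.* Take the largest even $h$ with $7\cdot2^h\le N$ and $40\varepsilon(7h+20)\le1$. Then $h\ge4$, and the allowed excess on either forest is at most $m/40$.

Build $G^+$, and then alternate between $G^+$ and $G^-$ at least $N$ times by deleting and reinserting $z$. By Lemma 4.1 and the triangle inequality, each pair of updates has recourse at least $m/2-4\ge m/4$. The lemma is linear in the excesses, so the bound also holds in expectation. □

**Remark 4.3.** A logarithmic term is also necessary without any balance requirement. We adapt Theorem E.4 of Anonymous (2027). On $N-1$ isolated vertices, choose a deepest leaf $u$ and a leaf $v$ across the root. Insert a vertex adjacent to both. The optimum is $5$, so a $2$-approximation has a cluster of size at most $10$ containing $u$ and $v$. It crosses every old proper cluster that contains $u$ and has size above $10$. At least $\log_2(N-1)-10$ clusters disappear. Delete the new vertex and repeat.

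**Remark 4.4.** Theorem 3.6 cannot hold for $1/5$-balanced outputs. On an $n$-vertex star, a split that shrinks the cluster of the center from $s$ to $s'\le4s/5$ costs $s(s-s')\ge\frac59(s^2-s'^2)$. The total is at least $\frac59(n^2-1)$, whereas removing leaves one at a time costs $n(n+1)/2-1$.

## 5 Conclusion

For unweighted updates of bounded degree, small $\varepsilon$, and large $N$, the optimal recourse of a $(1+\varepsilon)$-approximate hierarchy is
$$\min\{N,\;2^{1/\varepsilon}\log N\}^{\Theta(1)},$$
both amortized and in the worst case. At fixed $\varepsilon$, the exponent of $\log N$ lies between one and three. We leave its value open, along with whether the dependence on edge weights can be reduced.

## A Representation Correctness

*Proof of Lemma 3.3.* Splitting or concatenating AVL trees with at most $N$ leaves destroys and creates $O(\log N)$ nodes and keeps all other subtrees intact (Knuth, 1998, §6.2.3). We order the children so that few such operations are needed, using the Euler-tour idea of Henzinger & King (1999).

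**Orders.** Keep a minimum spanning forest with respect to the levels. It has the same $i$-components as the graph. An insertion or deletion changes it by at most one cut and one link. A level change is a deletion followed by an insertion.

Each tree of the forest carries a cyclic vertex order in which both sides of every edge are arcs. After a cut, restrict the order to each side. To link $u$ and $v$, open their cyclic orders starting at $u$ and $v$, and concatenate. For each old edge, the side avoiding the link endpoint remains an arc, so the invariant persists.

The *parts* of an $i$-component are the $(i-1)$-components inside it. Each component has a representative vertex, retained while its vertex set is unchanged. Each component lists its parts in the cyclic order of their representatives, starting anywhere.

At each level, a cut splits at most one component and at most one of its parts. Remove that part. Every remaining part lies wholly on one side, so one rotation and one split separate the list. Then insert the two pieces of the removed part. For a link, remove the merging parts, rotate and concatenate the two lists, and insert the merged part. No other list changes.

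**Edge operations.** Call a component touched if it contains an endpoint of the operated edge or of a forest edge that was cut or linked. There are $O(L)$ such components. Untouched components retain their lists and induced subgraphs. The untouched parts of touched components fall into $O(L)$ runs, each consecutive in one list before the operation and in one list after it.

Order the children of each marked component by depth-first traversal of the lists, and use this order in its AVL trees. The maximal marked components within one run are consecutive children of a single marked component, both before and after the operation. They form one interval per type. All remaining children of touched components are themselves touched.

Thus $O(KL)$ splits and concatenations produce the new AVL trees, including the one on the $L$-components. The affected connectors have $O(KL)$ nodes. This proves the first claim.

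**Marks and types.** A type change moves one child between two AVL trees. Marking $Y$ extracts one interval per type from its nearest marked ancestor and inserts $Y$ as a child. Unmarking reverses this. At most two connectors change, and the vertex set of the ancestor stays the same. This proves the second claim. □

## B Ages of Copies and Levels

*Proof of Lemma 3.4.* We first establish a weaker invariant at all times:

**(I)** Every existing copy of window $j$ has age at most $\nu_j+1$.

Suppose (I) holds. A copy of age $s$ has
$$c_j(H)/q_j\le2(\nu_j+2s)+2s\le8(\nu_j+1).$$
Each edge with a demand contributes at least $p_j$ to $c_j(H)$, so the copy has at most $8D^2(\nu_j+1)$ demands.

Only windows $j'\ge j-2$ place demands above $(j-2)k$. By (2), at most $16JD^6(\nu_j+1)$ edges have such levels. Window $j$ therefore contains at most $64kJD^6(\nu_j+1)$ components that are not idle. Since $\nu_{j-1}\le D^2\nu_j$, any stage of index $j$ or $j-1$, other than waiting, ends within $B(\nu_j+1)$ further rounds.

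A copy exists during at most two window jobs. Each has four working stages and one wait. The wait is covered by at most four stages of each of two zones. The lifetime of a copy is thus covered by at most $24$ stages, and that of a chosen level by at most four.

Suppose such an object has existed for $R$ rounds, with (I) holding throughout. Let $\nu$ be the value of $\nu_j$ at its birth. During this time $\nu_j\le\nu+2+2R/C$, so $R\le24B(\nu+3+2R/C)$. Since $C\ge96B$,
$$R\le144B(\nu+1).\tag{5}$$

A first violation of (I) would occur on the arrival of an update, for a copy of age $s>\nu_j+1$. Then $s\ge2$, $R\ge(s-1)C$, and $\nu+1\le\nu_j+2s+1<3s$. Inequality (5) would give $C\le864B$, which is false. Hence (I) always holds.

After the rounds of an update, an object of age $s\ge1$ has $R\ge sC$. By (5), $sC\le144B(\nu_j+3s)$. The definition of $C$ gives $s\le\nu_j/(kD)$. □

## C Amortized Analysis for an Arbitrary Benchmark

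*Proof of Theorem 3.7.* Here edges are not split. Attach inactive vertices above the root of $R_t$, and put $r^*=r_{R_t}$. Call a labeling $r:E\to\{2,\dots,N\}$ *feasible* if, for every $x\ge1$, the edges with labels at most $x$ form components of size at most $x$. The labeling $r^*$ is feasible.

For $a\le b$, let $[x]_a^b=\min\{x,b\}-x\mathbf 1[x\le a]$. Let $A_j=\{2^i:i\text{ in zone }j\}$. Define $\chi_j(x)$ as the average of $[x]_a^b$ over $a\in A_{j-1}$ and $b\in A_j$, and set $\gamma_j(r)=\sum_ew(e)\chi_j(r(e))$. For $2\le x\le N$,
$$\sum_j\chi_j(x)=x+\frac1k\sum_{i\ge1:\,2^i<x}2^i\le(1+2/k)x.\tag{6}$$

**Algorithm.** Maintain feasible labelings $r_j$ and thresholds $\theta_j\in A_j$. New edges receive label $N$. Abbreviate $\gamma_j=\gamma_j(r_j)$. After each update, first *reset* $r_j$ to $r^*$ wherever $\gamma_j>(1+1/k)\gamma_j(r^*)$. For $0<j<J$ and $a\in A_j$, put
$$g_j(a)=\sum_ew(e)\big([r_j(e)]_{q_{j-1}}^a+[r_{j+1}(e)]_a^{q_j}\big).$$
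Then *move* $\theta_j$ to a minimizer of $g_j$ if this lowers $g_j(\theta_j)$ by more than $(\gamma_j+\gamma_{j+1})/k$.

Set $r(e)=\max_j[r_j(e)]_{\theta_{j-1}}^{\theta_j}$. This labeling is feasible, because $\theta_{j-1}\le x<\theta_j$ and $r(e)\le x$ imply $r_j(e)\le x$. Apply Lemma 3.3 with levels $\lceil\log_{1+1/k}r(e)\rceil$, one type, and all components marked. The output satisfies $r_T\le(1+1/k)r$. Each edge operation changes $O(k\log^2N)$ clusters, and all computations take polynomial time.

**Cost.** Let $\Psi(\theta)=\sum_{j,e}w(e)[r_j(e)]_{\theta_{j-1}}^{\theta_j}$. It differs from $\sum_jg_j(\theta_j)$ by a quantity independent of $\theta$, and its average over $\theta$ is $\sum_j\gamma_j$. The move rule therefore gives
$$\sum_ew(e)r(e)\le\Psi(\theta)\le(1+2/k)\sum_j\gamma_j.$$
The reset rule and (6) yield $\mathrm{cost}(T_t)\le(1+O(1/k))\mathrm{cost}(R_t)$.

**Resets.** Let $Z_j$ sum the values of $\gamma_j$ just before its resets. Insertions raise $\gamma_j$ by at most $q_j\mathcal W$ in total, and a reset removes at least a $1/(k+1)$ fraction. Hence $Z_j\le(k+1)q_j\mathcal W$.

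A nonzero value of $\chi_j$ is at least $p_j/k$. An edge with $\chi_j(r_j(e))=0$ receives nothing from window $j$ in the definition of $r$. A reset therefore changes at most $2k\gamma_j/p_j$ labels of $r$, for a total of $O(k^2D^2\mathcal W)$.

**Moves.** A move changes at most $k(\gamma_j+\gamma_{j+1})/p_j$ labels. This is at most $k^2/p_j$ times the decrease of the nonnegative quantity $g_j(\theta_j)$. Insertions raise that quantity by at most $2q_j\mathcal W$. Its two summands are bounded by $k^2\gamma_j$ and $k^2\gamma_{j+1}$, so resets raise it by at most $k^2(Z_j+Z_{j+1})$. Moves of $\theta_j$ thus change $O(k^5D^3\mathcal W)$ labels.

There are also at most $2\mathcal W$ edge insertions and deletions. Summing over the $J$ windows and choosing $k=\Theta(1/\varepsilon)$ completes the proof. □
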